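# Approximately Pareto-optimal $k$-Clusterings for Many Objectives: A Tight Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is often judged by several objectives, each with its own metric. Arutyunova et al. approximate the Pareto front for many pairs of objectives. For combinations of $k$-median and $k$-means they approximate only its convex hull and leave the full front open. We determine, up to a constant factor, how well a point of this front can be approximated for any number $m$ of such objectives. Weighted sums lose a factor $\Theta(m)$. We give a randomized polynomial-time algorithm that opens exactly $k$ centers and loses $O(\log m/\log\log\log m)$, while meeting any number of $k$-center and $k$-diameter budgets within a constant. This is optimal, even on trees, unless NP has randomized subexponential-time algorithms. For every fixed number of $k$-median objectives, we approximate the whole front within $3+\epsilon$.

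## 1 Introduction

Objects can be similar in many ways. The districts of a country may be compared by location, income, age structure or climate, and a useful division into regions should respect all of these. Each comparison defines a metric, and one clustering has to serve them all.

Arutyunova, Eube, Röglin, Schmidt, Sturm and Wargalla [1] study this setting for two objectives. When both objectives are sums, they optimize weighted combinations of the two. This can miss the balanced clusterings, and the loss grows with the number of objectives.

**Example 1.** *Take $m^2$ pairs of points, far from each other, with $m$ pairs of each type $1,\dots,m$. A pair of type $t$ has distance $1$ in the metric $d_t$ and negligible distance in the others. Let $k=2m^2-m$, so that $m$ pairs must be merged. Merging one pair of each type costs about $1$ in every metric. But every weighted sum is minimized by merging the $m$ pairs of a cheapest type, which costs $m$ in one metric.*

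We ask how much of this loss an efficient algorithm can avoid.

**Objectives** Let $\mathcal P$ be a set of $n$ points. A *$k$-clustering* consists of $k$ centers $C\subseteq\mathcal P$ and a map $\sigma\colon\mathcal P\to C$ that fixes the centers. For a metric $d$, the *sum objectives* are

$$\mathsf{med}=\sum_j d(j,\sigma(j)),\qquad \mathsf{mean}=\sum_j d(j,\sigma(j))^2 .$$

The *max objectives* are the largest radius $\mathsf{rad}$ and the largest diameter $\mathsf{diam}$ of a cluster. Every objective has its own metric, and $m$ is the number of sum objectives.

**Budgets and Pareto sets** Positive budgets, one per objective, are *feasible* if some $k$-clustering meets them all. An *$\alpha$-approximation* takes feasible budgets and returns a $k$-clustering that exceeds none by more than a factor $\alpha$. This is the gap problem of Papadimitriou and Yannakakis [2]. Solving it on a geometric grid of budgets yields a $(1+\epsilon)\alpha$-approximate Pareto set. The grid has polynomial size for a fixed number of objectives. With more objectives, one can still approximate any requested point of the front.

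**Related work on Pareto sets** Dividing each objective by its budget and approximating the sum within $\alpha$ gives an $m\alpha$-approximation. This argument is folklore (see [3]). One can take $\alpha=1+2/e+\epsilon$ for $k$-median [4] and $\alpha=4.9+\epsilon$ for $k$-means [5]. We know of no earlier guarantee for our problem that is sublinear in $m$.

**Related work on multi-objective clustering** Alamdari and Shmoys [6] combine $k$-center and $k$-median in one metric, and [1] allows two metrics. Robust, or socially fair, clustering has $m$ groups of points in a single metric. Its threshold is $\Theta(\log m/\log\log m)$ [7, 8]. Chakrabarty, Conroy and Sarkar [9] consider several metrics with common centers but separate assignments. Their problem admits no finite approximation for three metrics unless $\mathsf P=\mathsf{NP}$, so the common assignment is essential to our results.

## 2 Results

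Table 1: Approximation factors for $m$ sum objectives.

| setting | weighted sums | this paper |
|---|---|---|
| $m$ part of the input | $O(m)$ | $\Theta(\log m/\log\log\log m)$ |
| the same, output may split points | $O(m)$ | $\Theta(\log m/\log\log m)$ |
| fixed $m\ge2$, all $\mathsf{med}$ | $(1+2/e+\epsilon)m>3.47$ | $3+\epsilon$ |
| fixed $m$, $\mathsf{med}$ and $\mathsf{mean}$ | $(4.9+\epsilon)m$ | $25+\epsilon$ |

All proofs are in the supplementary material. We do not treat the separation and sum-of-radii objectives of [1].

### 2.1 Combining arbitrarily many objectives

**Theorem 2.** *There is a randomized polynomial-time algorithm that takes feasible budgets for $m$ sum objectives and any number of max objectives. With probability at least $1/2$, it returns a $k$-clustering that meets every sum budget within a factor $O(\log m/\log\log\log m)$ and every max budget within a factor $O(1)$. If the output may split points among its $k$ centers, the first factor is $O(\log m/\log\log m)$.*

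The hidden constants are absolute, but large.

**Theorem 3.** *Assume $\mathsf{NP}\not\subseteq\bigcap_{\gamma>0}\mathsf{BPTIME}(2^{N^\gamma})$. For some $c_0>0$, no randomized polynomial-time algorithm achieves the factor $c_0\log m/\log\log\log m$ for $m$ objectives of type $\mathsf{med}$. This holds even if all metrics come from edge lengths on one tree. If the output may split points, the same holds for $c_0\log m/\log\log m$.*

**Techniques** With many metrics, a point has no nearest center. We therefore move mass along short paths in the support of an LP solution, which controls all metrics at once. An, Norouzi-Fard and Svensson [10] use such paths to bound expected costs in facility location. We also need concentration and exactly $k$ centers.

Two rounds of sampling and a greedy procedure give $O(k)$ clusters. Overlapping clusters can then be merged until enough centers are saved or an almost integral cluster appears. We set each such cluster aside and start again on the rest. As in [11], some almost integral clusters must finally be closed. The LP may do this in a way that is cheap on average but very expensive in one metric. We exclude this by valid inequalities, using the round-or-cut method as in [12, 13].

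The triple logarithm arises because there are two successive choices: first the centers, then the assignment. The lower bound places a hard packing problem at each level. It builds on the packing view of [7] and on the composition of scenarios by Kasperski and Zieliński [14].

### 2.2 Combining a fixed number of objectives

**Theorem 4.** *For fixed $m$ and $\epsilon>0$, a $(3+\epsilon)$-approximate Pareto set for $m$ objectives of type $\mathsf{med}$ can be computed in deterministic polynomial time. For any mixture of $\mathsf{med}$ and $\mathsf{mean}$, the factor is $25+\epsilon$.*

**Techniques** We run the local search of Arya et al. [15] on a convex function of the cost vector. Its gradient defines one metric, in which small swaps can be analyzed as usual. Large swaps are carried out only in part, at the price of extra centers. We remove these by adapting an argument of Li and Svensson [16]. The best constant for fixed $m$ remains open.

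# Supplementary Material

## A Theoretical Part: Combining Arbitrarily Many Objectives

In this part we prove Theorem 2. By repeating objectives, we may assume that $m$ exceeds a large constant. Put

$$L=\frac{\ln m}{\ln\ln m},\qquad \rho=\frac1{216},\qquad \delta=\frac{\rho^2}{7}.$$

Let $c_t(i,j)$ be the distance or squared distance of the $t$-th sum objective, divided by its budget. For a path of $h$ pairs, the value of $c_t$ between its ends is at most $h$ times the sum of $c_t$ along the path. Bounds on "the cost" are meant for each $t$ separately.

A pair is *admissible* if $c_t\le1$ for all $t$ and its distance is within budget for every max objective. A pair is *near* if it is joined by a path of $O(1)$ admissible pairs. Each construction below moves mass along $O(1)$ admissible or previously used pairs, and the constructions are nested only to constant depth. Hence mass is only ever assigned along near pairs.

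We use the standard Chernoff bounds. Suppose $Z$ is a sum of variables in $[0,b]$, exposed in sequence, whose conditional means always total at most $M$. Then $\Pr[Z\ge T]\le(eM/T)^{T/b}$ for $T\ge M$. For $b=O(1)$, this probability is below $1/(100m)$ for a suitable

- (T1) $T=O(L)$, if $M=O(\log\log m)$;
- (T2) $T=O(\log m/\log\log\log m)$, if $M=O(L)$;
- (T3) $T=O(\log m)$, if $M=O(\log m)$.

For independent variables in $[0,1]$ we also have $\Pr[Z<\mathbb EZ/2]\le e^{-\mathbb EZ/8}$. Every random step below succeeds with constant probability and can be checked, so we repeat it until it succeeds.

A *measure* is a vector $u\in\mathbb R_{\ge0}^{\mathcal P}$. Write $|u|=\sum_ju_j$ and $c_t(i,u)=\sum_ju_jc_t(i,j)$. Products and inequalities of measures are pointwise. A *fractional clustering* of a measure $r\le\mathbf 1$ is a list of centers $f_g$ and nonzero measures $u_g$ with $\sum_gu_g=r$. Its cost is $\sum_gc_t(f_g,u_g)$.

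A *solution for $r$* is a pair $(x,y)$ with $0\le x_{ij}\le y_i\le1$ and with $\sum_ix_{ij}=1$ whenever $r_j>0$. Its cost is $\mathrm{cost}_t(x)=\sum_{i,j}r_jx_{ij}c_t(i,j)$. We call a point in the role of $i$ a *hub*, and put

$$a_{ij}=x_{ij}/y_i\quad(0\text{ if }y_i=0),\qquad \langle i,u\rangle=\sum_ja_{ij}u_j .$$

The *star* of $i$ is the measure $a_ir$. A solution is *tame* if its cost and all star costs $c_t(i,a_ir)$ are $O(1)$.

Our relaxation asks for a solution for $\mathbf 1$, supported on admissible pairs, with

$$y(\mathcal P)\le k,\qquad \mathrm{cost}_t(x)\le1,\qquad \sum_jx_{ij}c_t(i,j)\le y_i\quad\text{for all }i,t. \tag{LP}$$

Every clustering that meets the budgets satisfies (LP).

### A.1 Peeling off stars

Fix a solution $(x,y)$ for a measure $r^0$. The *peeling process* maintains a residual measure $r$, a set $H$ of hubs, and *cores* $q_g$ with centers $f_g$ and sum $q$. Initially $r=r^0$, $H=\emptyset$ and $q=0$. At the start and after every step, it applies the following rules for as long as they change anything.

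1. If $\langle i,q\rangle\ge\delta\langle i,r\rangle$, add $i$ to $H$.
2. If $\sum_{i\in H}x_{ij}\ge\delta$, *release* the mass $r_j$, that is, set $r_j=0$.

A step *peels* a hub $f\notin H$. It creates the core $q_g=a_fr$ with center $f_g=f$, subtracts $q_g$ from $r$, and adds $f$ to $H$. Between steps,

$$\langle i,q\rangle<\delta\langle i,r\rangle\ \text{ for }i\notin H,\qquad \sum_{i\notin H}x_{ij}>1-\delta\ \text{ for }r_j>0. \tag{1}$$

**Lemma 5.** *Between steps, one can compute a fractional clustering $(f_g,u_g)$ of $r^0-r$ with one cluster per core. It satisfies $|u_g|=O(|q_g|)$ and has cost $O\big(\mathrm{cost}_t(x)+\sum_gc_t(f_g,q_g)\big)$.*

*Proof.* Assign each core to its center. Send the mass released at $j$ to the hubs that were in $H$ at its release, in proportion to $x_{ij}$. Hub $i$ gets at most an $x_{ij}/\delta$ fraction of it. In total, $i$ receives at most $y_i\langle i,r'\rangle/\delta$, where $r'$ is the residual at the time $i$ entered $H$.

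If $i=f_g$, this amount is at most $|q_g|/\delta$, and it stays at $i$. Otherwise $i$ entered by rule 1, so the amount is at most $y_i\langle i,q\rangle/\delta^2$. Divide it among the pairs $(g,j')$ in proportion to $a_{ij'}q_{gj'}$, and send it through $j'$ to $f_g$. The path $i,j',f_g$ then carries at most $x_{ij'}q_{gj'}/\delta^2$. Both bounds follow from $q\le r^0$ and $\sum_ix_{ij'}=1$. $\square$

**Lemma 6.** *If every nonzero $y_i$ is at least $1/\ell$, one can compute a fractional clustering of $r^0$ with at most $2y(\mathcal P)$ clusters and cost $O(\ell\cdot\mathrm{cost}_t(x))$.*

*Proof.* While $r\ne0$, peel a hub $f\notin H$ that maximizes $\langle f,r\rangle$. The centers are distinct and $a_{ij}\le\ell x_{ij}$, so Lemma 5 gives the cost bound.

Let core $g$ charge $y_i\langle i,q_g\rangle/|q_g|$ to every hub $i$ that was outside $H$ just before its creation. By (1), each core charges at least $1-\delta$ in total. Suppose hub $i$ is charged by cores $1,\dots,G$, and let $r'$ be the residual just before core $G$. The greedy choice gives $|q_g|\ge\langle i,r'\rangle$ for all $g\le G$. By (1), $\sum_{g<G}\langle i,q_g\rangle<\delta\langle i,r'\rangle$. So the first $G-1$ charges total at most $\delta y_i$, and the last is at most $y_i$. The number of cores is therefore at most $\frac{1+\delta}{1-\delta}y(\mathcal P)$. $\square$

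### A.2 A constant factor more clusters

**Lemma 7.** *From a tame solution $(x,y)$ for $r$, one can compute a fractional clustering of $r$ with $O(y(\mathcal P))$ clusters and cost $O(L)$.*

*Proof.* We sample twice to prepare for Lemma 6. Points with $r_j=0$ are ignored.

*First round.* We begin with filtering and representatives as in [17]. Let $c=\sum_tc_t$ and $D_j=\sum_ix_{ij}c(i,j)$, so that $\sum_jr_jD_j=O(m)$. Delete the pairs with $c(i,j)>2D_j$, renormalize $x$, and replace $y_i$ by $\min\{1,2y_i\}$. The solution stays tame.

Scan the points by increasing $D_j$. Make a point a *representative* if it shares no hub with an earlier representative. There are at most $y(\mathcal P)$ representatives, and every $j$ shares a hub with a representative $j^*$ that has $D_{j^*}\le D_j$.

Let $\Lambda=\lceil16\ln m\rceil$, and draw $N_i\sim\mathrm{Bin}(\Lambda,y_i)$ independently. The sum $Z_j=\sum_iN_ia_{ij}$ has mean $\Lambda$. Call $j$ *bad* if $Z_j<\Lambda/2$, which has probability at most $m^{-2}$. Set $y'_i=\min\{1,2N_i/\Lambda\}$ and assign the points as follows.

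- If $j$ is good, set $x'_{ij}=N_ia_{ij}/Z_j$.
- If $j$ is bad and $j^*$ is good, copy the assignment of $j^*$.
- If both are bad, raise $y'_{j^*}$ to $1$ and assign $j$ to $j^*$.

Then $\mathbb E\,y'(\mathcal P)\le3y(\mathcal P)$. A bad point $j$ uses only pairs with $c=O(D_j)$, so the expected total $c$-cost of the bad points is $O(1/m)$. The good points cost at most $\frac2\Lambda\sum_iN_ic_t(i,a_ir)$, which is $O(1)$ by (T3). By Markov's inequality and a union bound, with constant probability $y'(\mathcal P)=O(y(\mathcal P))$, the good points cost $O(1)$, and the bad points cost $O(1/m)$.

Every nonzero $y'_i$ is at least $1/\Lambda$. If $y'_i=1$, the new star of $i$ costs at most the total cost. Otherwise its good part is dominated by the old star, and its bad part costs $O(\Lambda/m)$. So $(x',y')$ is tame. Rename it $(x,y)$.

*Second round.* Let $\ell=\lceil8\ln\Lambda\rceil$, and draw $N_l\sim\mathrm{Bin}(\ell,y_l)$ independently. For each hub $i$ with $\langle i,r\rangle>0$, put

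$$\kappa_{il}=\frac{\langle l,a_ir\rangle}{\langle i,r\rangle}\in[0,1],\qquad Z_i=\sum_lN_l\kappa_{il}.$$

Since $\sum_ly_l\kappa_{il}=1$, the mean of $Z_i$ is $\ell$. Call $i$ *bad* if $Z_i<\ell/2$. This has probability at most $1/\Lambda\le y_i$.

A bad hub keeps its assignments. A good hub $i$ passes the fraction $N_l\kappa_{il}/Z_i$ of each of its original assignments to $l$. Set $y'_l=1$ for bad $l$, and $y'_l=\min\{1,2N_l/\ell\}$ otherwise. This is a solution for $r$ with $\mathbb E\,y'(\mathcal P)\le3y(\mathcal P)$.

The mass passed from $i$ to $l$ is at most $\frac{2N_l}\ell\sum_jx_{ij}a_{lj}r_j$. Route the $j$-th term through $j$. The new cost is then at most

$$3\,\mathrm{cost}_t(x)+\frac6\ell\sum_lN_lb_{lt},\qquad\text{where}\quad b_{lt}=\sum_ja_{lj}r_j\Big(c_t(l,j)+\sum_ix_{ij}c_t(i,j)\Big).$$

Tameness gives $b_{lt}=O(1)$, and $\sum_ly_lb_{lt}=2\,\mathrm{cost}_t(x)=O(1)$. By (T1) and Markov's inequality, with constant probability the new cost is $O(L/\ell)$ and $y'(\mathcal P)=O(y(\mathcal P))$. Every nonzero $y'_l$ is at least $1/\ell$, so Lemma 6 finishes the proof. $\square$

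### A.3 Merging clusters

**Lemma 8.** *Let $(f_g,u_g)$ be a fractional clustering of cost $A_t$. For each $g$, let $\mu_g$ be a measure on points near $f_g$, and put $\mu=\sum_g\mu_g$. Call $g$ $b$-shared if*

$$\sum_v\min\{\mu_{gv},\ \mu_v-\mu_{gv}\}\ge|u_g|/b .$$

*If $s$ clusters are $b$-shared, one can compute a fractional clustering of the same measure with at least $s/12$ fewer clusters and cost at most $2A_t+64b\sum_gc_t(f_g,\mu_g)$.*

*Proof.* For $g\ne h$ put $\phi_{gh}=\sum_{v:\mu_v>0}\mu_{gv}\mu_{hv}/\mu_v$. Routing through $v$ gives

$$\sum_{g\ne h}\phi_{gh}c_t(f_g,f_h)\le4\sum_gc_t(f_g,\mu_g).$$

A $b$-shared cluster has $\sum_{h\ne g}\phi_{gh}\ge|u_g|/(2b)$.

Mark each cluster independently with probability $1/2$. Dissolve a marked $b$-shared cluster $g$ if unmarked clusters $h$ account for at least a quarter of $\sum_{h\ne g}\phi_{gh}$. By Markov's inequality, each $b$-shared cluster is dissolved with probability at least $\frac12\cdot\frac13$. So with probability at least $1/11$, at least $s/12$ clusters are dissolved.

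Divide each dissolved $u_g$ among the unmarked $h$ in proportion to $\phi_{gh}$. At most $8b\phi_{gh}$ mass moves from $g$ to $h$. Routing it through $f_g$ gives the cost bound. $\square$

From now on $(x,y)$ satisfies (LP), and $a,r,q,H$ refer to a peeling process for it with $r^0=\mathbf 1$. The next definition describes an almost integral cluster of the LP.

**Definition 9.** *A bundle is a set $U\subseteq\mathcal P\setminus H$ with $y(U)\ge1-\rho$ such that $\langle i,a_fr\rangle\ge(1-3\rho)\langle i,r\rangle$ for all $i,f\in U$.*

**Lemma 10.** *Between steps, one can compute either a bundle or a fractional clustering of $r$ with cost $O(L)$ and at most $(1-\delta)\,y(\mathcal P\setminus H)$ clusters.*

*Proof.* Assume $r\ne0$, and let $y_0=y(\mathcal P\setminus H)$. Delete the hubs in $H$, renormalize $x$, and replace each remaining $y_i$ by $\min\{1,2y_i\}$. By (1) this gives a tame solution for $r$. Lemma 7 turns it into $O(y_0)$ clusters $(f_g,u_g)$ of cost $O(L)$. We now return to the original $(x,y)$.

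Suppose the current number $K$ of clusters exceeds $(1-\delta)y_0$. Define $\mu_{gi}=y_i\langle i,u_g\rangle$ for $i\notin H$, and $\mu_{gi}=0$ for $i\in H$. Let

$$V_g=\{i\notin H:\ \langle i,r-u_g\rangle<\rho\langle i,u_g\rangle\}.$$

These sets are disjoint. So at most $y_0/(1+3\delta)\le K/(1+\delta)$ clusters have $y(V_g)>1+3\delta$. At least $\delta K/2$ clusters remain. Let $g$ be one of them, and put $w=|u_g|$. By (1), $|\mu_g|\ge(1-\delta)w$.

*Case 1: $\mu_g$ has mass at least $\delta w$ outside $V_g$.* For $i\notin V_g$ we have $\mu_i-\mu_{gi}\ge\rho\mu_{gi}$. Hence $g$ is $1/(\rho\delta)$-shared.

*Case 2: otherwise.* Then $\sum_{i\in V_g}y_i\langle i,u_g\rangle\ge(1-2\delta)w$. Since $\langle i,u_g\rangle\le w$, it follows that

$$y(V_g)\ge1-2\delta,\qquad \sum_{i\in V_g}y_i\big(w-\langle i,u_g\rangle\big)\le5\delta w .$$

So $U=\{i\in V_g:\langle i,u_g\rangle\ge(1-\rho)w\}$ has $y(U)\ge1-2\delta-5\delta/\rho\ge1-\rho$. For $i,f\in U$, the inequality $a_{ij}a_{fj}\ge a_{ij}+a_{fj}-1$ gives

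$$\langle i,a_fr\rangle\ge\langle i,a_fu_g\rangle\ge(1-2\rho)w .$$

Also $\langle i,r\rangle\le(1+\rho)w$, because $i\in V_g$. Hence $U$ is a bundle, and we return it.

If Case 2 does not occur, Lemma 8 removes at least $\delta K/24$ clusters. If the current cost is $A_t$, then $\sum_gc_t(f_g,\mu_g)\le2A_t+2$, so the new cost is $O(A_t+1)$. We started with $O(y_0)$ clusters, so the procedure ends after $O(1)$ rounds, with cost $O(L)$. $\square$

The algorithm calls Lemma 10 repeatedly, each time from scratch. When it gets a bundle $U$, it peels a hub $f\in U$ chosen with probability $y_f/y(U)$, and records $U_g=U$ for the new core $g$. After at most $n$ steps it gets a clustering of the residual. Let $S$ be the set of cores. From now on $r,q,H$ denote the final state.

**Lemma 11.** *The sets $U_g$ are disjoint subsets of $H$, and every $g\in S$ satisfies*

$$\sum_{i\in U_g}y_i\big(\langle i,q_g\rangle-\langle i,q-q_g\rangle\big)\ge(1-9\rho)|q_g|. \tag{2}$$

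*With constant probability, $\sum_{g\in S}c_t(f_g,q_g)=O(L)$ for all $t$.*

*Proof.* Let $r'$ be the residual just before core $g$. Fix $i\in U_g$ and put $R=\langle i,r'\rangle$. The expression $\langle i,a_fr'\rangle$ is symmetric in $i$ and $f$, so Definition 9 gives

$$\langle i,q_g\rangle\ge(1-3\rho)\max\{R,|q_g|\}.$$

After the step, the star of $i$ has residual mass at most $3\rho R$, so $i$ enters $H$. This proves the first claim.

Earlier cores contribute less than $\delta R$ to $\langle i,q-q_g\rangle$, by (1). Later cores contribute at most $3\rho R$. Thus $\langle i,q-q_g\rangle\le4\rho R\le5\rho\langle i,q_g\rangle$. The left side of (2) is therefore at least $(1-\rho)(1-5\rho)(1-3\rho)|q_g|$, which gives (2).

Each core costs at most $1$ by (LP). As the $U_g$ are disjoint, the conditional means of the core costs total at most $\sum_iy_ic_t(i,a_i)/(1-\rho)\le2$. Now apply (T1). $\square$

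Together with Lemma 5, this gives a fractional clustering of $\mathbf 1$ with cost $O(L)$. Its number of clusters is

$$K\le|S|+(1-\delta)\,y(\mathcal P\setminus H). \tag{3}$$

### A.4 Reaching exactly $k$ centers

Treat all data computed so far, including $a$ and $\langle\cdot,\cdot\rangle$, as constants. For a vector $(X,Y)$ indexed like $(x,y)$, write $X(i,u)=\sum_jX_{ij}u_j$. For $i\notin H$, let $\theta_i=X(i,q)/\langle i,r\rangle$. The denominator is positive by (1).

We introduce nonnegative unknowns $\eta_g$ and $z_{gt}$ for $g\in S$. We also introduce a measure $\nu_g$ on the points within three admissible steps of $f_g$. Think of $\eta_g$ as the probability of closing $g$, and of $\nu_g/\eta_g$ as the destination of its core. The constraints are

$$\sum_g\eta_g\ge|S|-Y(H)-\sum_{i\notin H}\theta_i, \tag{4}$$

$$\eta_g|q_g|\le|q_g|-\sum_{i\in U_g}\big(X(i,q_g)-X(i,q-q_g)\big), \tag{5}$$

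$$|\nu_g|=\eta_g|q_g|,\qquad \nu_g\le\eta_g(r+q-q_g), \tag{6}$$

$$c_t(f_g,\nu_g)\le3\eta_gc_t(f_g,q_g)+3z_{gt},\qquad z_{gt}\le3\eta_g, \tag{7}$$

$$\sum_gz_{gt}\le3+\sum_{i\notin H}\theta_i\,c_t(i,a_ir). \tag{8}$$

They are linear in $(X,Y,\eta,\nu,z)$.

**Lemma 12.** *If $(X,Y)$ is the incidence vector of a $k$-clustering $(C,\sigma)$ that meets the budgets, then (4)–(8) has a solution.*

*Proof.* Call $g$ *blocked* if

$$X(i,q_g)>X(i,q-q_g)\ \text{ for some }i\in H,\qquad\text{or}\qquad \sum_{i\notin H}\frac{X(i,q_g)}{\langle i,r\rangle}>1 .$$

Each center in $H$ witnesses the first condition for at most one $g$. At most $\sum_{i\notin H}\theta_i$ cores satisfy the second. Set all unknowns of blocked cores to $0$, and set $\eta_g=1$ for the others. This gives (4).

The right side of (5) is always nonnegative. For unblocked $g$ it is at least $|q_g|$, since $U_g\subseteq H$. So (5) holds.

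For unblocked $g$, send mass $q_{gj}$ from $f_g$ through $j$ to $\sigma(j)$. Hub $i$ collects $X(i,q_g)$. If this is positive, $i$ forwards to each point $j'$ the amount

$$\frac{X(i,q_g)}{X(i,q-q_g)}\,X_{ij'}(q-q_g)_{j'}\ \text{ if }i\in H,\qquad \frac{X(i,q_g)}{\langle i,r\rangle}\,a_{ij'}r_{j'}\ \text{ if }i\notin H .$$

Let $\nu_g$ be the measure that arrives. Since $g$ is unblocked, hubs in $H$ deliver at most $q-q_g$, and the other hubs deliver at most $r$. This gives (6).

Let $z_{gt}$ be the cost of the second and third legs, so that the first part of (7) holds. It has three contributions.

- The legs from $j$ to $\sigma(j)$ cost at most $1$, even when summed over $g$.
- The legs leaving hubs in $H$ cost at most $1$ for each $g$. Summed over $g$ they cost at most $2$, because $X(i,q_g)/X(i,q-q_g)\le2X(i,q_g)/X(i,q)$.
- The legs leaving other hubs cost $\sum_{i\notin H}\frac{X(i,q_g)}{\langle i,r\rangle}c_t(i,a_ir)$. This is at most $1$, since every star costs at most $1$. Summed over $g$, it is at most $\sum_{i\notin H}\theta_ic_t(i,a_ir)$.

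This proves (7) and (8). $\square$

**Lemma 13.** *If (4)–(8) has a solution for $(X,Y)=(x,y)$, one can compute a fractional clustering of $\mathbf 1$ with at most $k$ clusters and cost $O(L)$.*

*Proof.* Assume $K>k$. Here $X(i,u)=y_i\langle i,u\rangle$, so $\theta_i\le\delta y_i$ by (1). Now (3) and (4) give $\sum_g\eta_g\ge K-k$. From (2) and (5) we get $\eta_g\le9\rho=1/24$. From (8) we get $\sum_gz_{gt}\le4$.

Select each $g\in S$ independently with probability $24\eta_g$. With probability at least $1-e^{-3}$, at least $12(K-k)$ cores are selected. The sum of $z_{gt}/\eta_g$ over the selected cores has terms at most $3$ and mean at most $96$. By (T1), it is $O(L)$ for all $t$ with probability at least $0.99$.

Put $\mu_g=q_g+\nu_g/\eta_g$ for selected cores, $\mu_g=q_g$ for other cores, and $\mu_h=u_h$ for the clusters of the residual. By (7), $\sum_gc_t(f_g,\mu_g)=O(L)$. For a selected $g$, constraint (6) gives

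$$\mu-\mu_g\ge r+q-q_g\ge\nu_g/\eta_g .$$

Since $|\nu_g/\eta_g|=|q_g|=\Omega(|u_g|)$, every selected core is $O(1)$-shared. Lemma 8 removes at least $K-k$ clusters. $\square$

*Proof of Theorem 2.* Let $\mathcal Q$ be the convex hull of the incidence vectors of the clusterings that meet the budgets. Run the ellipsoid method on $\mathcal Q$. If a query $(x,y)$ violates (LP), return a violated constraint. Otherwise carry out Section A.3 and test (4)–(8) at $(x,y)$. If the system is solvable, apply Lemma 13 and stop.

If it is not, Farkas' lemma gives a linear inequality in $(X,Y)$ that $(x,y)$ violates and that holds wherever the system is solvable. By Lemma 12, it is valid for $\mathcal Q$. Every nonzero entry of $r$ or $q_g$ is a product of at most $n$ numbers $a_{ij}$ or $1-a_{ij}$. So the inequality has size polynomial in the input and the query.

If every query were answered by a cut, the ellipsoid method would declare the $0/1$-polytope $\mathcal Q$ empty after polynomially many steps [18]. Since $\mathcal Q$ is nonempty, we reach Lemma 13. This proves the claim for split points.

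Finally, assign each point $j$ independently to $f_g$ with probability $u_{gj}$. All these pairs are near, so they have $c_t=O(1)$ and meet every max budget within $O(1)$. By (T2), with probability at least $0.99$ every sum objective costs $O(\log m/\log\log\log m)$. Add centers until there are $k$, and assign each center to itself. This preserves all bounds. The expected running time is polynomial, and truncating the run gives the theorem. $\square$

## B Theoretical Part: The Matching Lower Bound

We use the following consequence of the PCP theorem and parallel repetition [19, 20]. From a 3SAT formula of size $N$ and an integer $h\ge1$, one can build a label cover instance in time $N^{O(h)}$. It is a graph with degrees and label sets of size $2^{O(h)}$, and with a nonempty set of allowed label pairs on each edge. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $2^{-h}$ fraction of them.

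**Lemma 14.** *For every $s\ge2$, one can build in time $N^{O(\log s)}$ a graph $G$ of maximum degree $s^{O(1)}$ and a number $k'\le|V(G)|$ with the following properties. If the formula is satisfiable, $G$ has an independent set of size $k'$. Otherwise, every set of at least $k'/s$ vertices contains a clique of size $s$.*

*Proof.* We use the conflict graph of [21]. Choose $h=O(\log s)$ with $2^{-h}<s^{-4}$, and let $k'$ be the number of label cover edges. The vertices of $G$ are the pairs (edge, allowed label pair). Two are adjacent if they give different labels to a common endpoint. The degree bound and the satisfiable case are immediate.

Suppose a set $W$ of at least $k'/s$ vertices has no $s$-clique. Then $W$ has fewer than $s$ vertices per edge, so it meets at least $k'/s^2$ edges. It also proposes fewer than $s$ labels for each endpoint. Choosing among these labels at random satisfies at least $k'/s^4$ edges in expectation. Hence the formula is satisfiable. $\square$

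*Proof of Theorem 3.* Fix $\gamma\in(0,1)$. Put $s_1=\lceil N^\gamma\rceil$, $s_2=\lceil\log N\rceil$ and $T=s_1s_2$. Apply Lemma 14 with $s_1$ and with $s_2$. This gives graphs $G_1,G_2$ with vertex sets $V_1,V_2$, and numbers $k_1,k_2$.

For each $v\in V_1$, create a star with root $v$ and leaves $(v,v')$ for $v'\in V_2$. Join all roots to one further node by edges of length $T$. Place $k_2$ points at each root and $Tk_1k_2$ points at each leaf. To keep distances positive, attach each point by a pendant edge of length $1/(2n)$. Let

$$k=|V_1||V_2|+|V_1|-k_1 .$$

There is one metric for every choice of a clique $Q$ of $G_1$ with $|Q|\le s_1$, together with cliques $Q_v$ of $G_2$ with $|Q_v|\le s_2$ for $v\in Q$. In this metric, the edge from $v$ to $(v,v')$ has length

$$\frac1{k_1k_2}+\mathbf 1[v\in Q\text{ and }v'\in Q_v].$$

All budgets are $3$.

*Satisfiable case.* Take independent sets $I_1,I_2$ of sizes $k_1,k_2$. Open a center at every leaf and at every root outside $I_1$. For $v\in I_1$, send one point of $v$ to each leaf $(v,v')$ with $v'\in I_2$. In each metric, the pendant edges cost at most $1$ and the terms $1/(k_1k_2)$ cost $1$. The indicators cost at most $1$, since a clique meets an independent set at most once. So the budgets are feasible.

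*Unsatisfiable case.* Suppose a clustering costs less than $T$ in every metric. Then every leaf holds a center, and no point leaves its star. So at least $k_1$ roots hold no center, and they contain a clique $Q$ of size $s_1$.

The $k_2$ points of each $v\in Q$ go to leaves. Either one leaf receives at least $s_2$ of them, or at least $k_2/s_2$ leaves receive some. In both cases, the leaves of some clique $Q_v$ of size at most $s_2$ receive at least $s_2$ points. The corresponding metric has cost at least $s_1s_2=T$, a contradiction.

*Size.* A graph from Lemma 14 has $2^{O(\log N\log s+s\log s)}$ cliques of size at most $s$. For large $N$, the number of metrics is therefore

$$2^{O(s_1\log s_1)}\cdot2^{O(s_1s_2\log s_2)}=2^{O(T\log\log N)},$$

with constants independent of $\gamma$. Repeat metrics until $\log m=\Theta(T\log\log N)$. Then $\log\log\log m\ge\frac12\log\log N$ for large $N$, so the gap $T/3$ is $\Omega(\log m/\log\log\log m)$. An algorithm with a smaller factor would decide 3SAT in randomized time $2^{O(N^{2\gamma})}$, for every $\gamma$.

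For split points, let $G_2$ be a single vertex, with $s_2=k_2=1$. In the unsatisfiable case, the point at each $v\in Q$ pays at least $1$, however it is split. Now $T=s_1$, and we can take $\log m=\Theta(T\log T)$. The gap is $\Omega(\log m/\log\log m)$. $\square$

## C Theoretical Part: A Fixed Number of Sum Objectives

We prove Theorem 4. It suffices to treat one vector of feasible budgets. Define $c_t$ as in Part A. In this part, constants may depend on $m$ and $\epsilon$.

Let $p=1$ if all objectives are $\mathsf{med}$, and $p=2$ otherwise. Then each $c_t^{1/p}$ is a metric, and so is $(\sum_t\lambda_tc_t)^{1/p}$ for positive $\lambda_t$. For a large integer $b$, put $\alpha=3+2/b$ if $p=1$, and $\alpha=(5+4/b)^2$ if $p=2$.

**Lemma 15** ([22], Sections 2.4 and 3.2). *Let costs be $p$-th powers of a metric. Let $C,C^*$ be center sets of equal size, with nearest-center costs $A_j,A_j^*$ and totals $A,A^*$. There are swaps $s$ with weights $\omega_s\ge0$ and $\sum_s\omega_s\le|C|$. Each exchanges at most $b$ centers of $C$ for equally many of $C^*$ and reassigns some points. Point $j$ is reassigned in swaps of total weight at most $3$, always at cost at most $(2(A_j^*)^{1/p}+A_j^{1/p})^p$. The savings $G_s$ of these reassignments satisfy*

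$$\sum_s\omega_sG_s\ge A-A^*-\Big(1+\frac1b\Big)\Big(\big(2(A^*)^{1/p}+A^{1/p}\big)^p-A\Big).$$

The right side equals $A-\alpha A^*$ for $p=1$, and $(\sqrt A-\sqrt{\alpha A^*})(\sqrt A+\sqrt{A^*})$ for $p=2$. In both cases,

$$A-\alpha A^*\le9\max\Big\{0,\sum_s\omega_sG_s\Big\}. \tag{9}$$

**Lemma 16.** *One can compute a clustering with $k+O(1)$ centers and cost at most $\alpha+\epsilon$.*

*Proof.* Let $\beta=\epsilon^2/(\alpha m)$ and

$$\Psi(v)=\sum_t\big((v_t-\alpha)_+^2+\beta v_t\big).$$

Let $\Psi(C)$ be the minimum of $\Psi$ over the cost vectors of fractional assignments to $C$. This is a convex quadratic program, so it is solvable in polynomial time. Fix a small constant $\tau>0$. The $O(\cdot)$ terms in this proof do not depend on $\tau$.

Start from $k$ centers that approximate the objective $\sum_tc_t$ within a constant. Then $\Psi(C)=O(1)$. A move adds at most $b$ centers and removes at most $b$, keeping $|C|\ge k$. Make moves for as long as one decreases $\Psi(C)+\tau(|C|-k)$ by at least $\tau/n$. After $O(n/\tau)$ moves we stop, with $|C|\le k+O(1/\tau)$ and a cost vector $v=O(1)$.

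Let $\lambda=\nabla\Psi(v)$, so $\beta\le\lambda_t=O(1)$. By optimality, the fractional assignment uses only centers that are nearest for the cost $\sum_t\lambda_tc_t$. Apply Lemma 15 to this cost, treating the pieces of a split point as separate weighted points. Take for $C^*$ the centers of a feasible clustering, padded to size $|C|$. Then $A=\lambda\cdot v$ and $A^*\le\sum_t\lambda_t$.

Let swap $s$ change the cost vector by $\Delta_s$, so that $G_s=-\lambda\cdot\Delta_s$. Put $V_s=\|\Delta_s\|_1$. Since $\lambda_t\ge\beta$, the per-point bounds of Lemma 15 give $\sum_s\omega_sV_s=O(1)$. Moreover,

$$\Psi(v+\xi\Delta_s)\le\Psi(v)-\xi G_s+\xi^2V_s^2 .$$

Put $\zeta=\sqrt{(b+1)\tau}$. If $V_s\le\zeta$, consider the full swap. It is not an improving move, so $G_s\le\tau/n+\zeta V_s$.

If $V_s>\zeta$, consider only adding the new centers and carrying out the fraction $\xi=\zeta/V_s$ of the reassignment. This is not an improving move either. Hence $\xi G_s\le(b+1)\tau+\zeta^2$, which means $G_s\le2\zeta V_s$.

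Thus $\sum_s\omega_sG_s=O(\sqrt\tau)$, and (9) gives

$$2\sum_t(v_t-\alpha)_+^2-\epsilon^2\le\sum_t\lambda_t(v_t-\alpha)\le A-\alpha A^*\le O(\sqrt\tau).$$

For small $\tau$, it follows that $v_t\le\alpha+\epsilon$ for all $t$.

Finally, take a vertex of the polytope of fractional assignments to $C$ with cost at most $v$. It splits at most $m$ points. Make these points centers. $\square$

*Proof of Theorem 4.* Let $c=\sum_tc_t$ and $d=c^{1/p}$, and start from the clustering of Lemma 16. For a center $f$, let $w_f$ be the size of its cluster, and let $\ell_f=d(f,C\setminus\{f\})$.

While $|C|>k$ and some $f$ has $w_f\ell_f^p\le\tau'$, move the cluster of $f$ to the $d$-nearest other center. By Minkowski's inequality, this raises the $p$-th root of each cost by at most $(\tau')^{1/p}$. There are $O(1)$ such steps, so for a small constant $\tau'$ all costs stay below $\alpha+2\epsilon$. If we reach $k$ centers, we are done.

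Otherwise $|C|>k$ and $w_f\ell_f^p>\tau'$ for all $f$. Let $(C^*,\sigma^*)$ be a feasible clustering, and fix a small constant $\kappa\le1/4$. The $d$-balls $D_f$ of radius $\kappa\ell_f$ around the centers $f\in C$ are disjoint. Call $f$ *pinned* if $D_f$ meets $C^*$.

If $f$ is not pinned, every point $j$ of its cluster has $c(j,f)+c(j,\sigma^*(j))\ge(\kappa\ell_f)^p/2$. These terms total at least $\kappa^p\tau'/2$ over the cluster. Both clusterings have $c$-cost $O(1)$, so only a constant number of centers are not pinned. Thus $C^*$ consists of one point $o_f\in D_f$ for each pinned $f$, and a set $R$ of further centers. Since $|C|>k$, the set $R$ has constant size as well. Enumerate all possibilities for $R$ and for the unpinned centers.

It remains to choose the points $o_f\in D_f$ and the assignment. Say that $j$ *belongs to* a pinned $f$ if $d(j,f)<\ell_f/2$. Each point belongs to at most one $f$. If $j$ does not belong to $f$, replace the cost $c_t(j,o_f)$ by $c_t(j,f)$. In that case $d(f,o_f)\le2\kappa\,d(j,f)$, so the error is $O(\kappa)\min\{c(j,f),c(j,o_f)\}$. Hence $(C^*,\sigma^*)$ has modified cost at most $1+O(\kappa)$. Conversely, any choice with such modified cost has true cost at most $1+O(\kappa)$.

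The modified cost vector is a sum over independent blocks. Each pinned $f$ gives one block, which chooses $o_f$ and then assigns the points belonging to $f$. Every other point is its own block. Round all costs up to multiples of $\kappa/n$. There are then $n^{O(m)}$ relevant cost vectors, and dynamic programming over the blocks and their points finds all attainable ones.

For the correct guess, this yields at most $k$ centers with cost $1+O(\kappa)\le\alpha$, which we pad to $k$. Choosing $b$ large, rescaling $\epsilon$, and running over a geometric grid of budgets proves the theorem. $\square$
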